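\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Search}{\mathsf{Search}}

\title{\bf Near-Tight Value--Jacobian Trade-offs for Nonconvex-Concave Compositional Minimax Optimization in Fixed Inner Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for stochastic compositional minimax problems use noisy Jacobians of an inner function together with many cheaper noisy values. We determine, up to logarithmic factors, how many values are needed for each Jacobian budget. We treat smooth nonconvex-concave problems with a known outer function, a fixed number $m$ of inner outputs and unrestricted primal dimension. The goal is an $\eps$-stationary point of the Moreau envelope. If each sample is evaluated at one point and $\tilde O(\eps^{-4})$ Jacobians are allowed, the optimal number of values is $\tilde\Theta(\eps^{-4})$ for $m\le 2$ and jumps to $\tilde\Theta(\eps^{-6})$ for every $m\ge3$. Evaluating a sample at two points, as in the correction step of the CODA algorithm, changes this to $\tilde\Theta(\eps^{-\max\{4,5-2/m\}})$. If samples are also mean-square smooth and $\tilde O(\eps^{-3})$ Jacobians are allowed, it is $\tilde\Theta(\eps^{-\max\{4,5-4/m\}})$. In all three cases we find the whole trade-off curve. The lower bounds hold for all randomized algorithms with fixed budgets. They are matched by a method that searches over guesses of the inner value instead of tracking it accurately.
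\end{abstract}

\section{Introduction}

The subject of this paper is the cost of the inner function in the problem
\begin{align}\label{eq:obj}
\min_{x\in\R^d}\max_{y\in\cY}\ F(x,y):=h(x)+f(g(x),y)-r(y),\qquad g(x)=\E_\xi[g(x;\xi)]\in\R^m,
\end{align}
where $F$ is smooth, concave in $y$ and possibly nonconvex in $x$. Deng, Qiao and Mahdavi~\cite{deng} showed that their algorithm CODA-Primal finds an $\eps$-stationary point with $O(\eps^{-8})$ gradient evaluations and $O(\eps^{-12})$ values of $g(\cdot;\xi)$. They keep the two counts apart, because inference costs much less than differentiation. The following examples have this structure, often with few dual variables.

\paragraph{Worst-Group Loss} Minimizing the largest of $m$ expected losses is the case $f(z,y)=\ip yz$ with $\cY$ a simplex. Values require forward passes, and Jacobians require backward passes.

\paragraph{Stochastic Constraints~\cite{zhangxiao}} An exact penalty for $m$ expectation constraints has the same bilinear form, with $\cY$ a bounded set of multipliers.

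\paragraph{Robust Meta-Learning~\cite{collins}} With $m$ tasks, the objective is linear in $m$ weights and the inner function stacks one gradient step per task. Inner values need gradients of the losses, while inner Jacobians need Hessians. The inner dimension is large here, and Corollary~\ref{cor:affine} addresses this case.

\medskip
Separate counts raise a question that a single complexity bound cannot answer: \emph{for a given Jacobian budget, how much inference is unavoidable?} The methods of~\cite{deng} also use two devices to estimate $g$. The correction step evaluates one sample at two points, and the variance-reduced version additionally uses smoothness of the samples. We ask how much each device can save in any algorithm.

We answer both questions for fixed $m$ and a known outer function. Existing analyses keep an estimate of $g(x)$ with error about $\eps^2$. Our algorithm accepts an error $q\eps^2$ and tries the $q^m$ possible corrections. A wrong guess that produces a long descent is as useful as the right one. If every guess stalls, one of the stalled points is stationary. Increasing $q$ thus saves values and spends Jacobians. Our lower bounds show that this exchange is optimal up to logarithmic factors.

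\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|c|c|}
\hline
Oracle & Result & Jacobian calls & All calls\\ \hline\hline
Uncorrected & Mini-batch Gauss--Newton$^\dagger$~\cite{trandinh} & $O(\eps^{-4})$ & $O(\eps^{-6})$\\
 & \textbf{Theorem~\ref{thm:U}}, $m\le2$ & $\tilde O(\eps^{-4})$ & $\tilde\Theta(\eps^{-4})$\\
 & \textbf{Theorem~\ref{thm:U}}, $m\ge3$ & $\tilde O(\eps^{-4})$ & $\tilde\Theta(\eps^{-6})$\\ \hline
Corrected & CODA-Primal$^\ddagger$~\cite{deng} & $O(\eps^{-8})$ & $O(\eps^{-12})$\\
 & CSCPG, exact dual gradients~\cite{cscpg} & $O(\eps^{-6})$ & $O(\eps^{-6})$\\
 & \textbf{Theorem~\ref{thm:P}} & $\tilde O(\eps^{-4})$ & $\tilde\Theta(\eps^{-\max\{4,5-2/m\}})$\\ \hline
Variance-reduced & CODA-Primal+$^\ddagger$~\cite{deng} & $O(\eps^{-7})$ & $O(\eps^{-7})$\\
 & Prox-linear$^\dagger$~\cite{trandinh,zhangxiao} & $O(\eps^{-3})$ & $O(\eps^{-5})$\\
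 & \textbf{Theorem~\ref{thm:S}} & $\tilde O(\eps^{-3})$ & $\tilde\Theta(\eps^{-\max\{4,5-4/m\}})$\\ \hline
\end{tabular}
\caption{Calls to the inner function. Our rows assume fixed $m$ and a known outer function, and show the end of each trade-off curve with the fewest Jacobians. $^\dagger$Convex outer function and a prox-linear stationarity measure. $^\ddagger$The outer function may be stochastic.}
\end{table}

\paragraph{Contributions} Let $N_0$ count all calls to the inner function, and let $N_1$ count those that ask for a Jacobian. For fixed $m$, a known outer function and unrestricted $d$, we find the achievable pairs $(N_0,N_1)$ up to logarithmic factors.
\begin{itemize}
\item Without correction there is no trade-off for $m\le2$. For $m\ge3$ the curve is $N_0\approx\eps^{-6}(\eps^4N_1)^{-(m+6)/(m-2)}$ (Section~\ref{sec:U}).
\item With correction the curve is $N_0\approx\eps^{-5}(\eps^3N_1)^{-2/m}$. At the smallest Jacobian budget and for $m\ge3$, correction therefore saves a factor $\tilde\Theta(\eps^{-1-2/m})$ in values. The curve extends to stochastic outer functions that are affine in $m$ dual variables (Section~\ref{sec:P}).
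\item With mean-square smooth samples the curve is $N_0\approx\eps^{-5}(\eps N_1)^{-2/m}$. The separately optimal counts $N_0\approx\eps^{-4}$ and $N_1\approx\eps^{-3}$ can be attained together exactly when $m\le4$ (Section~\ref{sec:S}).
\end{itemize}
Each curve stops where $N_0$ reaches $\max\{N_1,\eps^{-4}\}$.

\section{Related Works}

\paragraph{Compositional Optimization} Wang et al.~\cite{wang} track the inner value by a moving average, and Gao et al.~\cite{gao} use this idea for strongly concave minimax problems. The correction step is due to Chen et al.~\cite{chen}. Deng et al.~\cite{deng} apply it under mere concavity. Zhang, Wu and Zheng~\cite{cscpg} recently reduced their value count to $O(\eps^{-8})$, and both counts to $O(\eps^{-6})$ when the dual gradient is exact.

The closest upper bounds are the stochastic prox-linear methods of Tran-Dinh et al.~\cite{trandinh} and Zhang and Xiao~\cite{zhangxiao}; see also~\cite{wugrimmer}. Their analyses estimate values much more accurately than Jacobians, and their exponents do not depend on $m$. The stationarity measure of~\cite{zhangxiao} is comparable to ours~\cite{dp}.

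\paragraph{Lower Bounds} Arjevani et al.~\cite{arjevani} prove the $\Omega(\eps^{-4})$ and $\Omega(\eps^{-3})$ gradient bounds for nonconvex minimization. Our minimum Jacobian budgets are versions of these. The bound $N_0=\Omega(\eps^{-4})$ is a two-point argument like that of Zhang and Lan~\cite{zhanglan}. For non-compositional nonconvex-concave problems, the $O(\eps^{-6})$ rate of~\cite{sapd} is optimal among zero-respecting methods~\cite{wgy,songxu}. Those results count gradient calls, in instances whose dual dimension grows with $1/\eps$. Our new lower bounds are the inequalities that couple $N_0$ and $N_1$.

\paragraph{Borrowed Tools} Our construction uses the chains, hidden directions and Bernoulli masking of~\cite{carmon,arjevani}. Our algorithm uses a composite trust-region step~\cite{cgt}, recursive and nested variance reduction~\cite{spider,snvrg}, the first-order corrected estimator of~\cite{zhangxiao}, and derivatives sampled along a segment as in~\cite{arjevani2}. Its tree of guesses resembles the hierarchical partitions used for Lipschitz bandits~\cite{xarmed}.

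\section{Tracking without Correction}\label{sec:U}

Put $\varphi(z)=\max_{y\in\cY}\{f(z,y)-r(y)\}$, so that the primal function is $\Phi=h+\varphi\circ g$. Norms are Euclidean or spectral. We use the nonconvex-concave assumptions of~\cite{deng}, with one symbol $L\ge1$ for all constants.

\begin{assumption}\label{ass:main} The following conditions hold.
\begin{enumerate}
\item $\cY$ is compact and convex with diameter at most $L$. $F$ is $L$-smooth and concave in $y$. Both $h$ and $f$ are $L$-Lipschitz and $L$-smooth, and $\Phi(0)-\inf\Phi\le L$.
\item $g$ is $L$-smooth. Each $g(\cdot;\xi)$ is continuously differentiable, and for all $x$,
\[
\E\nabla g(x;\xi)=\nabla g(x),\qquad \E\norm{\nabla g(x;\xi)}^2\le L^2,\qquad \E\norm{g(x;\xi)-g(x)}^2\le L^2 .
\]
\end{enumerate}
\end{assumption}

Then $\varphi$ is $L$-Lipschitz, and both $\varphi$ and $\Phi$ are $L$-weakly convex. The Moreau envelope is $\Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\norm{x'-x}^2\}$. The minimizer $\bar x$ is unique and satisfies~\cite{dd}
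\begin{align}\label{eq:moreau}
\nabla\Phi_{1/2L}(x)=2L(x-\bar x)\in\partial\Phi(\bar x).
\end{align}

\begin{definition}[Oracle]
An algorithm knows $h,f,r,\cY$ and may be randomized. In each \emph{round} it submits a list of calls, and one fresh sample $\xi$ is used to answer all of them. A \emph{value call} at $x$ returns $g(x;\xi)$. A \emph{Jacobian call} returns $g(x;\xi)$ and $\nabla g(x;\xi)$. The algorithm sees only these answers.
\end{definition}

\begin{definition}[Frontier]\label{def:frontier}
A pair $N_0\ge N_1$ is \emph{achievable} if some algorithm always makes at most $N_0$ calls, at most $N_1$ of them Jacobian calls, and returns $\hat x$ with $\E\norm{\nabla\Phi_{1/2L}(\hat x)}^2\le\eps^2$ on every admissible instance in every dimension $d$. A list of inequalities \emph{describes the frontier} if, for all sufficiently small $\eps$:
\begin{enumerate}
\item every achievable pair satisfies them after their right sides are multiplied by a positive constant;
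\item if $N_0\ge N_1$ satisfy them, the pair is achievable after both entries are multiplied by $\mathrm{polylog}(1/\eps)$.
\end{enumerate}
\end{definition}

Throughout, $m$ and $L\ge L_0$ are fixed, where $L_0$ is an absolute constant. Hidden constants depend on $m$ and $L$ but not on $d$. In the upper bounds they are exponential in $m$. Only oracle calls are counted.

Algorithms~\ref{alg:search} and~\ref{alg:main} give all our upper bounds. A search at level $j$ receives a point $x$ and a guess $z$ for $g(x)$. It tries to descend along a path of length $\rho_j$, using $2^m$ refinements of its guess. It returns a point and a length $\ell$, and we call it \emph{stuck} if $\ell<\rho_j$. With $B=L$, set
\begin{align}\label{eq:params}
a=\frac{\eps}{40},\quad \rho_0=\frac{a}{5B^3},\quad \Lambda=\Big\lceil\log_2\frac4{\rho_0}\Big\rceil,\quad
k_j=\frac{\rho_0^2}{\sqrt m\,\Lambda^3}\Big(\frac{2\Lambda}{\Lambda+1}\Big)^j,\quad \delta_j=\frac{k_j}{6\Lambda}.
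\end{align}
The depth $J$, the lengths $\rho_1,\dots,\rho_J$ and the estimators depend on the oracle and the budget. They are given in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{$\Search_j(x,z)$}\label{alg:search}
\textbf{If $j=0$:} obtain an estimate $H$ of $\nabla g(x)$ with error at most $\rho_0$. Let $e$ minimize
\[
M(e)=\ip{\nabla h(x)}{e}+\varphi(z+He)-\varphi(z)+2B^3\norm e^2\quad\text{over }\norm e\le\rho_0 .
\]
Return $(x+e,\rho_0)$ if $M(e)\le-3a\rho_0$, and $(x,0)$ otherwise.

\smallskip
\textbf{If $j\ge1$:} set $x'=x$ and $\ell=0$. For each $c\in\{\pm k_j/2\}^m$ in turn:
\begin{enumerate}\itemsep0pt
\item Obtain an estimate $\hat\Delta$ of $g(x')-g(x)$ with error at most $\delta_j$.
\item Run the child search $(x'',\ell')=\Search_{j-1}(x',z+\hat\Delta+c)$.
\item If $\ell'\ge\rho_{j-1}/\Lambda^2$, \emph{accept} the child: set $x'=x''$ and $\ell=\ell+\ell'$.
\item If $\ell\ge\rho_j$, return $(x',\ell)$. Otherwise go to the next $c$ if the child is stuck, and to step 1 if it is not.
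\end{enumerate}
After the last $c$, return $(x',\ell)$.
\end{algorithm}

\begin{algorithm}[t]
\caption{Guess and Descend}\label{alg:main}
\begin{enumerate}\itemsep0pt
\item Start at $x=0$. Repeat at most $\lfloor 2L/(a\rho_J)\rfloor+1$ times: obtain an estimate $z$ of $g(x)$ with error at most $k_J$, and run $\Search_J(x,z)$. If it is stuck, select it and go to step 2. Otherwise replace $x$ by the returned point. If the repetitions run out, output $x$.
\item For $j=J,\dots,1$: the selected search has $2^m$ stuck children. For each of their inputs $(x',z')$, obtain an estimate $\hat g$ of $g(x')$ with error at most $\delta_j$. Select the child with the smallest $\norm{z'-\hat g}_\infty$.
\item Output the input point of the selected level-$0$ search.
\end{enumerate}
\end{algorithm}

\medskip
\noindent\textbf{$\blacksquare$~Uncorrected Setting.} Here every round has one call. This covers mini-batch estimates and plain moving averages.

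\begin{theorem}\label{thm:U}
Under Assumption~\ref{ass:main}, with one call per round, the frontier is described by $N_1\ge\eps^{-4}$ if $m\le2$. If $m\ge3$, it is described by
\[
N_1\ge\eps^{-4},\qquad N_0\ge\eps^{-6}\,(\eps^4N_1)^{-\frac{m+6}{m-2}} .
\]
\end{theorem}

Appendices~\ref{app:lower} and~\ref{app:upper} prove the two directions of this theorem and of the next two. The threshold has a simple explanation. If $g$ is followed by integrating noisy Jacobians, the error after $t$ steps is about $\sqrt t$ in units of $\eps^2$. This leaves $t^{m/2}$ guesses to try, and that work is comparable to the $t$ steps only when $m\le2$. For $m=3$ the curve is steep: raising $N_1$ from $\eps^{-4}$ to $\eps^{-4.2}$ lowers $N_0$ from $\eps^{-6}$ to $\eps^{-4.2}$.

\section{Tracking with Correction}\label{sec:P}

\noindent\textbf{$\blacksquare$~Corrected Setting.} We now allow several calls per round, so differences $g(x';\xi)-g(x;\xi)$ are available. CODA-Primal works in this model.

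\begin{theorem}\label{thm:P}
Under Assumption~\ref{ass:main}, with any number of calls per round, the frontier is described by
\[
N_1\ge\eps^{-4},\qquad N_0\ge\eps^{-5}\,(\eps^3N_1)^{-2/m}.
\]
Two calls per round suffice for the upper bound.
\end{theorem}

For $m\ge3$, the curves of Theorems~\ref{thm:U} and~\ref{thm:P} meet on the diagonal $N_0=N_1$. Correction thus gives no polynomial gain when values and Jacobians have the same price. Its benefit appears only when they are counted separately, as in~\cite{deng}.

\medskip
\noindent\textbf{$\blacksquare$~Affine Dual Setting.} If the objective is affine in $y$, the number of dual variables can replace the inner dimension, and the outer function need not be known.

\begin{corollary}\label{cor:affine}
Suppose Assumption~\ref{ass:main} holds with $g$ of arbitrary output dimension. Let $\cY\subset\{y\in\R^m:\norm y\le L\}$ and $f(z,y)=f_0(z)+\sum_{i=1}^my_if_i(z)$. Suppose $\mathbf f=(f_0,\dots,f_m)$ is available only through samples $\mathbf f(\cdot;\zeta)$, independent of $\xi$, that satisfy part 2 of Assumption~\ref{ass:main}. Allow several calls per round, and count calls to $g$ and $\mathbf f$ together. Then the inequalities of Theorem~\ref{thm:P} describe the frontier.
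\end{corollary}

The proof is in Appendix~\ref{app:affine}. Both nonconvex-concave examples of~\cite{deng} have this form, provided the multiplier in their constrained example is bounded. Under the assumptions above, $\tilde O(\eps^{-4})$ Jacobians and $\tilde O(\eps^{-\max\{4,5-2/m\}})$ values suffice for them. The lower bound concerns the whole class, not these particular examples.

\section{Fewer Jacobians with Variance Reduction}\label{sec:S}

\begin{assumption}\label{ass:smooth}
$\E\norm{\nabla g(x;\xi)-\nabla g(x';\xi)}^2\le L^2\norm{x-x'}^2$ for all $x,x'$.
\end{assumption}

\begin{theorem}\label{thm:S}
Under Assumptions~\ref{ass:main} and~\ref{ass:smooth}, with any number of calls per round, the frontier is described by
\[
N_1\ge\eps^{-3},\qquad N_0\ge\eps^{-4},\qquad N_0\ge\eps^{-5}\,(\eps N_1)^{-2/m}.
\]
Two calls per round suffice for the upper bound. For $N_1\ge\eps^{-3}$, both lower bounds on $N_0$ remain valid if every $g(\cdot;\xi)$ is required to be $L$-smooth.
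\end{theorem}

The last sentence covers the pointwise smoothness assumed for CODA-Primal+. For each fixed $m$, the theorem lowers the exponent of the $O(\eps^{-5})$ value count in~\cite{trandinh,zhangxiao}, while keeping their Jacobian count up to logarithms. No exponent below $5$ works for all $m$. This also holds for convex $h$ and $\varphi$, since our hard instances have that form.

\section{Conclusion}

For a known outer function and fixed inner dimension, we found how inference trades against differentiation in nonconvex-concave compositional problems, up to logarithmic factors. Correction and variance reduction each change the curve by a polynomial factor. We have not determined the corresponding curves under strong concavity or in small primal dimension. We also do not count outer samples when a stochastic outer function is nonlinear in $y$.

\appendix
\paragraph{Organization} Appendix~\ref{app:lower} builds one family of hard instances and derives all lower bounds from it. Appendix~\ref{app:upper} analyzes the algorithm and proves Corollary~\ref{cor:affine}.

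\section{Proof of the Lower Bounds}\label{app:lower}

\paragraph{Proof Sketch.} The instance is a chain of $T$ gates separated by long ramps. Each ramp shifts $g$ by a secret vector $\theta_t$ with $q^m$ possible values, which we call cells. The next gate opens only in the correct cell. An algorithm must either estimate $\theta_t$ or try the cells. To prevent value calls from testing a cell, we give each cell its own hidden direction. All cells look alike until the algorithm moves along that direction, and only a Jacobian call can reveal it.

In this appendix, $C$ and $c$ denote positive constants that depend only on $m$.

\subsection{The hard instance}

The parameters are integers $T,q\ge1$, a ramp length $D\ge D_*q$, a probability $p\in(0,1]$, and noise levels $\sigma_0\ge\sigma_1\ge5(q-1)$. The constant $D_*\ge8$ is chosen below. Fix the following smooth functions, with derivatives up to order three bounded independently of the parameters.
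\begin{itemize}\itemsep0pt
\item $\chi:\R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.
\item $\phi(s)=-(1+2\norm{\chi'}_\infty)\,s\,\chi(s/2)$.
\item $\psi(0)=0$ and $-1\le\psi'\le0$. Also $\psi'=0$ on $[-1,1]\cup[D+1,\infty)$, and $\psi'=-1$ on $(-\infty,-2]\cup[2,D]$.
\item $A:\R\to[0,1]$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
\end{itemize}
For $w\in\R^T$ put $\alpha_0=1$, $\alpha_t=A(w_t/D)^2$ for $1\le t\le T$, and
\[
\Psi(w)=\sum_{t=1}^T\psi(w_t),\qquad \tau_t=\sum_{s\ge t}\alpha_s,\qquad \omega_t(w)=\alpha_{t-1}\exp(-\tau_t).
\]

\begin{lemma}\label{lem:weights}
If $\norm{\vartheta_t}\le1$ for all $t$, the $k$-th derivative of $\sum_{t=1}^T\omega_t\vartheta_t$ has norm at most $CD^{-k}$ for $k=0,1,2$.
\end{lemma}
\begin{proof}
Let dots denote derivatives along $D\upsilon$, where $\upsilon\in\R^T$ is a unit vector, and put $\upsilon_0=0$. Then $|\dot\alpha_s|\le C\sqrt{\alpha_s}|\upsilon_s|$ and $|\ddot\alpha_s|\le C\upsilon_s^2$. Hence $|\dot\tau_t|\le C\sqrt{\tau_t}$ by Cauchy--Schwarz, and $|\ddot\tau_t|\le C$. The product rule gives
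\[
|\omega_t|+|\dot\omega_t|+|\ddot\omega_t|\le C(\alpha_{t-1}+\upsilon_{t-1}^2)(1+\tau_t)e^{-\tau_t}\le C(\alpha_{t-1}+\upsilon_{t-1}^2)e^{-\tau_t/2}.
\]
Since $\alpha_{t-1}=\tau_{t-1}-\tau_t\le1$, we have $\sum_t\alpha_{t-1}e^{-\tau_t/2}\le e^{1/2}\int_0^\infty e^{-\tau/2}d\tau$. Summing over $t$ proves the claim.
\end{proof}

\paragraph{The gates.} Let $\cC=\{0,5,\dots,5(q-1)\}^m$, and draw $\theta_1,\dots,\theta_T$ independently and uniformly from $\cC$. The variables are $u\in\R^m$, $w\in\R^T$ and $b=(b_{t,\kappa})_{t\le T,\,\kappa\in\cC}$. Write $e_1$ for the first basis vector of $\R^m$, and put
\[
\Xi(w)=\sum_t\omega_t(w)\theta_t,\qquad v=u+\Psi(w)e_1-\Xi(w).
\]
On the open set $\{\norm{\nabla\Psi}<1\}$, each $w_s$ lies in $(-2,2)$ or in $(D,\infty)$. On this set let $t(w)$ be one plus the largest $s$ with $w_s>D$, or $1$ if there is no such $s$. This index is locally constant. Where $t=t(w)\le T$, define
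\begin{align}\label{eq:gate}
\Gamma=\chi\big(4\norm{\nabla\Psi}^2\big)\Big[\sum_{\kappa\in\cC}\chi(\norm{v+\theta_t-\kappa})\,\phi(b_{t,\kappa})-\chi(\norm v)\big(1-\chi(b_{t,\theta_t})\big)w_t\Big].
\end{align}
Everywhere else set $\Gamma=0$. When $t(w)=t\le T$, we have $\omega_t=1$ and $\omega_s=0$ for $s>t$. Therefore
\begin{align}\label{eq:blind}
v+\theta_t=u+\Psi(w)e_1-\sum_{s<t}\omega_s(w)\theta_s
\end{align}
involves only $\theta_1,\dots,\theta_{t-1}$. At most one $\kappa\in\cC$ is within distance $2$ of this vector. We call it the \emph{active cell}.

The first factor of~\eqref{eq:gate} is supported in $\{\norm{\nabla\Psi}^2\le1/2\}$, so $\Gamma$ is smooth. On that set $|w_t|<2$, and the first two derivatives of $\norm{\nabla\Psi}^2=\sum_s\psi'(w_s)^2$ are bounded. So are those of $v$, by Lemma~\ref{lem:weights} and $D\ge q$. Hence $\Gamma$ and its first two derivatives are bounded by some $C_0\ge1$ depending only on $m$. Set $\eta=1/(32C_0)$. By Lemma~\ref{lem:weights}, we can choose $D_*$ so that $\norm{\nabla\Xi}\le\eta/16$.

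A sample $\xi$ consists of a coin $\beta\sim\mathrm{Bernoulli}(p)$, a vector $\nu\sim N(0,I_m)$, and vectors $\hat\theta_t\in\{\pm\sigma_1\}^m$ with mean $\theta_t$. Given the $\theta_t$, all their coordinates are independent. Define
\[
G(u,w,b;\xi)=u+\Psi(w)e_1-\sum_t\omega_t(w)\hat\theta_t+\frac{\beta}{p}\,\eta\Gamma e_1+\sigma_0\nu .
\]
Its mean is $G=v+\eta\Gamma e_1$.

\paragraph{Hidden directions.} Let $I$ index the coordinates of $(w,b)$. Take $X=(X_i)_{i\in I}$ with $X_i\in\R^{d_0}$, and independent uniform unit vectors $a_i\in\R^{d_0}$. Let $P(X)=\chi(\norm X/R)X$. This map has norm at most $2R$, first derivative at most $C$ and second derivative at most $C/R$. Define $\bar G(u,X;\xi)$ and its mean $\bar G(u,X)$ by substituting
\[
(w,b)=\big(\ip{a_i}{P(X)_i}\big)_{i\in I}.
\]
Then $\norm{\nabla_X\bar G}\le C_1\sqrt T$, with $C_1$ independent of $R$. Set $S=2C_1\sqrt T+1$ and $R=32S(D+1)\sqrt T/\eta$.

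Fix a smooth convex $\varrho$ with $\varrho=0$ on $(-\infty,1/4]$ and $\varrho'=1$ on $[1/2,\infty)$. Let $W(X)=SR\,\varrho(\norm X/R)$. Then
\begin{align}\label{eq:wall}
\nabla W(X)=\lambda X\quad\text{with}\quad 0\le\lambda\le\frac{4S}{R}=\frac{\eta}{8(D+1)\sqrt T}.
\end{align}
Finally, let $\bar h(u,X)=W(X)-u_1$ and $r=0$. Let $\cY$ be the unit ball of $\R^m$, and let
\begin{align}\label{eq:outer}
f(z,y)=z_1+\big(1-\chi(\norm z)\big)\norm z+\chi(\norm z)\ip yz .
\end{align}
This $f$ is affine in $y$, and is Lipschitz and smooth with absolute constants. It gives $\varphi(z)=z_1+\norm z$. Write $\bar\Phi=\bar h+\varphi\circ\bar G$.

\begin{lemma}[Regularity]\label{lem:reg}
The maps $\bar h$ and $\bar G$ are $C\sqrt T$-Lipschitz and $C$-smooth, and $\bar\Phi(0)-\inf\bar\Phi\le CTD$. At every point,
\[
\E\norm{\bar G(\cdot;\xi)-\bar G}^2\le C(\sigma_0^2+1/p),\qquad \E\norm{\nabla\bar G(\cdot;\xi)}^2\le C(T+\sigma_1^2/D^2+1/p).
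\]
Each $\bar G(\cdot;\xi)$ is $C(1+\sigma_1/D^2+\beta/p)$-smooth.
\end{lemma}
\begin{proof}
We have $\norm{\nabla\Psi}\le\sqrt T$, $\norm{\nabla^2\Psi}\le C$, $\norm{\nabla W}\le S$ and $\norm{\nabla^2W}\le CS/R$. Combine these with the bounds on $\Gamma$, the identity $\E(\beta/p)^2=1/p$, and Lemma~\ref{lem:weights} applied to $\theta_t$ and $\hat\theta_t$. Composition with $P$ changes the derivative bounds by constant factors, and adds $C/R$ times the first-derivative bound to the second. This term is absorbed because $R\ge D\sqrt T$. For the gap, note that
\[
\bar\Phi=W+\norm{\bar G}+\Psi-\Xi_1+\eta\Gamma\ge-T(D+1)-Cq,\qquad \bar\Phi(0)\le Cq.\qedhere
\]
\end{proof}

\begin{lemma}[No early stationary point]\label{lem:nostat}
If $\partial\bar\Phi(u,X)$ contains a vector of norm at most $\eta/8$, then $\norm X<R/2$ and $w_T>D$.
\end{lemma}
\begin{proof}
The vector equals $\nabla\bar h+\nabla\bar G^\top(e_1+y)$, where $y$ is a subgradient of the norm at $\bar G$. Put $\mu=1+y_1\in[0,2]$. The $u$-part of the vector is $y+\eta\mu\nabla_u\Gamma$. Hence $\norm y\le\eta/8+2\eta C_0<1/2$. It follows that $\mu>1/2$ and $\bar G=0$, so $\norm v\le\eta C_0<1$.

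If $\norm X\ge R/2$, the $X$-part has norm at least $S-2C_1\sqrt T=1$. So $\norm X<R/2$, and $P$ is the identity nearby. Project the $X$-part on the hidden directions, which are orthonormal because they lie in different blocks. The term containing $\nabla\Xi$ has norm at most $\eta/8$, so
\begin{align}\label{eq:stat}
\norm{\lambda(w,b)+\mu(\nabla\Psi,0)+\eta\mu\nabla_{w,b}\Gamma}\le\eta/4 .
\end{align}
We have $\psi'\le0$, and $\psi'(w_s)\ne0$ only if $w_s<D+1$. Thus~\eqref{eq:wall} gives $\lambda\ip w{\nabla\Psi}\ge-\frac\eta8\norm{\nabla\Psi}$. Pairing the vector in~\eqref{eq:stat} with $(\nabla\Psi,0)$ yields
\[
\mu\norm{\nabla\Psi}\le\eta/4+\eta/8+2\eta C_0<1/4 .
\]
Hence $\norm{\nabla\Psi}<1/2$, and $t=t(w)$ is defined.

Suppose $t\le T$, and write $b_*=b_{t,\theta_t}$. Near our point, $\Gamma=\phi(b_*)-(1-\chi(b_*))w_t$ and $|w_t|<2$. If $|b_*|\ge2$, then $\partial\Gamma/\partial w_t=-1$. If $|b_*|<2$, then $\partial\Gamma/\partial b_*=\phi'(b_*)+\chi'(b_*)w_t\le-1$. In either case the corresponding coordinate in~\eqref{eq:stat} is at most $2\lambda-\eta\mu<-3\eta/8$, a contradiction. So $t(w)=T+1$.
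\end{proof}

\subsection{The cost of opening the gates}

Consider an algorithm with budgets $(N_0,N_1)$ that queries $\bar G(\cdot;\xi)$. Fix its internal randomness, and regard its output as an additional value call. A coordinate $i\in I$ becomes \emph{exposed} when a Jacobian call is made at which $\partial_iG(u,w,b;\xi)\ne0$. A call is \emph{legal} if every coordinate of $(w,b)$ that was not exposed in an earlier round has absolute value below $1$.

\begin{lemma}[Values do not reveal directions]\label{lem:legal}
If $d_0\ge(24|I|R^2+1)(N_0+1)$, all calls are legal with probability at least $5/6$.
\end{lemma}
\begin{proof}
Fix $i$ and condition on all random variables except $a_i$. Consider the modified run in which $\partial_iG$ is replaced by $0$ in every Jacobian answer. It makes the same calls as the true run up to and including the round that exposes $i$.

Let $p_k$ be the vector $P(X)_i$ at its $k$-th call. Its answers depend on $a_i$ only through the numbers $\ip{a_i}{p_k}$. We can therefore choose orthonormal vectors $o_1,o_2,\dots$ such that $p_k\in\mathrm{span}(o_1,\dots,o_k)$ and $o_k$ is determined by $\ip{a_i}{o_1},\dots,\ip{a_i}{o_{k-1}}$. Given these numbers, the remaining component of $a_i$ is rotation invariant in the orthogonal complement. Hence $\E\ip{a_i}{o_k}^2\le1/(d_0-k+1)$, and
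\[
\E\max_k\ip{a_i}{p_k}^2\le4R^2\sum_{k\le N_0+1}\E\ip{a_i}{o_k}^2\le\frac1{6|I|}.
\]
Apply Markov's inequality and take a union bound over $i$.
\end{proof}

\begin{lemma}\label{lem:gates}
Let $d_0$ be as in Lemma~\ref{lem:legal}. Suppose that $N_1\le Tq^m/(48p)$, and that one of the following holds with $c$ small enough:
\begin{enumerate}\itemsep0pt
\item[(i)] $q=1$;
\item[(ii)] $N_0\le cT\sigma_1^2/q^2$;
\item[(iii)] every round has one call, $N_0\le cT\sigma_0^2/q^2$ and $N_1\le cT\sigma_1^2/q^2$.
\end{enumerate}
Then the output has $|w_T|<1$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Condition on the directions $a_i$, which are independent of the $\theta_t$ and of the samples. Stop the run before any round that contains an illegal call. Say that gate $t$ is \emph{opened} when $b_{t,\theta_t}$ is exposed.

\emph{Gates open in order.} Suppose that at the start of a round the coordinates $b_{t,\theta_t}$, $w_s$ for $s\ge t$, and $b_{s,\kappa}$ for $s>t$ are all unexposed. Near each call of the round, $\psi(w_s)=\alpha_s=0$ for $s\ge t$ and $\chi(b_{t,\theta_t})=1$. Also $t(w)\le t$ wherever it is defined. So $G(\cdot;\xi)$ agrees near the call with
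\[
G^t(u,w,b;\xi):=G\big(u,(w_1,\dots,w_{t-1},0,\dots,0),b;\xi\big).
\]
Among the listed coordinates, the round can expose only $b_{t,\theta_t}$. By induction, this describes every round up to and including the one that opens gate $t$. Thus gates open in order and in different rounds, and $w_T$ stays unexposed unless all gates open.

By~\eqref{eq:gate} and~\eqref{eq:blind}, $G^t$ involves $\theta_t$ only through the law of $\hat\theta_t$. It does not involve $\theta_s$ or $\hat\theta_s$ for $s>t$.

\emph{One gate.} Phase $t$ consists of the rounds after gate $t-1$ opens, up to and including the round that opens gate $t$. Phase $1$ starts with the first round. Call a phase \emph{cheap} if it is completed with at most $K_0=4N_0/T$ calls and at most $K_1=4N_1/T$ Jacobian calls. We show that this has probability at most $1/6$.

Condition on $\theta_1,\dots,\theta_{t-1}$ and on the run before phase $t$. Then $\theta_t$ is still uniform. Continue the run with answers from $G^t$, stopping before any round that would exceed $K_0$ or $K_1$. Let $\PP$ be the joint law of $\theta_t$ and of the transcript of this experiment, including the coins $\beta$. If the true phase is cheap, the following event $E$ occurs: some Jacobian call has $\beta=1$ and has $\theta_t$ as its active cell for gate $t$.

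Let $\PP_0$ be the law obtained by giving $\hat\theta_t$ mean zero. Under $\PP_0$ the transcript is independent of $\theta_t$. Each coin is drawn after the calls of its round are chosen, so
\[
\PP_0(E)\le pK_1/q^m\le1/12 .
\]
In case (i), $\PP=\PP_0$. In the other cases we bound their divergence. Put $\beta_k=\theta_{t,k}/\sigma_1$. Revealing $\hat\theta_t$ in one round contributes at most $\sum_k\beta_k^2=\norm{\theta_t}^2/\sigma_1^2$, since relative entropy is at most chi-square divergence in each coordinate.

A round with one value call involves $\hat\theta_t$ only through $Y=\omega_t\hat\theta_t/\sigma_0-\nu$. Put $\varsigma=\omega_t\sigma_1/\sigma_0\le1$. The likelihood ratio of the coordinate $Y_k$ is $1+\beta_k\tanh(\varsigma Y_k)$. Its chi-square divergence is at most $\beta_k^2\varsigma^2(1+\varsigma^2)$. Such a round therefore contributes at most $2\norm{\theta_t}^2/\sigma_0^2$.

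By the chain rule, $\mathrm{KL}(\PP\|\PP_0)$ is at most $25mq^2K_0/\sigma_1^2$ in case (ii), and at most $25mq^2(2K_0/\sigma_0^2+K_1/\sigma_1^2)$ in case (iii). For small $c$, both are at most $1/72$. Pinsker's inequality gives $\PP(E)\le1/6$.

\emph{All gates.} If all gates open within the budgets, at least $T/2$ phases are cheap. By Markov's inequality this has probability at most $1/3$. Together with Lemma~\ref{lem:legal}, with probability at least $1/2$ the output is legal and $w_T$ is unexposed.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:U}, \ref{thm:P} and~\ref{thm:S}}

\paragraph{Scaling.} Let $c_0\le1$ be a small constant depending on $m$, and put $n=c_0\eta/(16\eps)$. For $\ell\in\{1/n,1\}$ set $T=\lfloor n/(\ell D)\rfloor$ and
\[
g(x;\xi)=\frac{c_0\ell}{n}\bar G(x/\ell;\xi),\qquad h(x)=\frac{c_0\ell}{n}\bar h(x/\ell).
\]
Since $\varphi$ is positively homogeneous, $\Phi(x)=(c_0\ell/n)\bar\Phi(x/\ell)$. We use five choices of parameters, always with $D_*q\le D\le n$.
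\begin{center}
\begin{tabular}{c|cccccc|c}
 & $\ell$ & $q$ & $D$ & $p$ & $\sigma_0$ & $\sigma_1$ & Case of Lemma~\ref{lem:gates}\\ \hline
(A) & $1/n$ & $1$ & $D_*$ & $n^{-2}$ & $0$ & $0$ & (i)\\
(B) & $1$ & $1$ & $D_*$ & $n^{-2}$ & $0$ & $0$ & (i)\\
(C) & $1/n$ & free & $q^{(m+2)/2}$ & $n^{-2}$ & $n^2$ & $nD$ & (iii)\\
(D) & $1/n$ & free & $n$ & $n^{-2}$ & $n^2$ & $n^2$ & (ii)\\
(E) & $1/n$ & free & $n$ & $1$ & $n^2$ & $n^2$ & (ii)
\end{tabular}
\end{center}
Values, first derivatives and second derivatives are scaled by $c_0\ell/n$, $c_0/n$ and $c_0/(n\ell)$. By Lemma~\ref{lem:reg}, for small $c_0$ the gap and all constants of $g$ and $h$ in Assumption~\ref{ass:main} are at most $1$. So that assumption holds with an absolute constant $L_0$. Choice (B) also satisfies Assumption~\ref{ass:smooth}, and in (E) every sample is $1$-smooth.

Suppose $\norm{\nabla\Phi_{1/2L}(x)}\le2\eps$. By~\eqref{eq:moreau}, $x/\ell$ is within distance $\eps/\ell\le1$ of a point at which $\bar\Phi$ has a subgradient of norm at most $2\eps n/c_0=\eta/8$. By Lemma~\ref{lem:nostat}, $P$ is the identity at both points, and $w_T>D-1>1$ at $x/\ell$.

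Whenever Lemma~\ref{lem:gates} applies, we thus have $\E\norm{\nabla\Phi_{1/2L}(\hat x)}^2\ge2\eps^2$ on average over the $\theta_t$ and $a_i$. The same then holds for some fixed instance, and the pair is not achievable. The dimension of this instance is polynomial in $1/\eps$ and $N_0$. From now on let $(N_0,N_1)$ be achievable.

\paragraph{The separate bounds.} Choice (A) gives $N_1\ge cn^4$ in Theorems~\ref{thm:U} and~\ref{thm:P}. Choice (B) gives $N_1\ge cn^3$ in Theorem~\ref{thm:S}.

To see that $N_0\ge c\eps^{-4}$ in every model, take $d=1$, the outer function~\eqref{eq:outer}, $h(x)=-4\eps x$ and $g(x;\xi)=(4\eps x-\xi)e_1$. Here $\xi\in\{\pm1\}$ has mean $\theta=\pm8\eps^2$. Then $\Phi(x)=|4\eps x-\theta|-\theta$. By~\eqref{eq:moreau}, a point with $|\nabla\Phi_{1/2L}(x)|\le2\eps$ is within $\eps$ of the kink at $\pm2\eps$, so it has the sign of $\theta$. A successful algorithm thus finds this sign with probability at least $3/4$. By Pinsker's inequality, that takes $\Omega(\eps^{-4})$ samples.

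\paragraph{Theorem~\ref{thm:U}.} Let $m\ge3$. For choice (C),
\[
\frac{Tq^m}{p}\asymp\frac{T\sigma_1^2}{q^2}\asymp n^4q^{(m-2)/2},\qquad \frac{T\sigma_0^2}{q^2}\asymp n^6q^{-(m+6)/2}.
\]
Take $q=\lceil C(N_1/n^4)^{2/(m-2)}\rceil$ with $C$ large. Since $N_1\ge cn^4$, rounding costs only a constant factor and $D\ge D_*q$. If $D\le n$, both conditions on $N_1$ in Lemma~\ref{lem:gates} hold. The condition on $N_0$ must then fail, so $N_0\ge cn^6q^{-(m+6)/2}$. If $D>n$, then $q^{m+2}>n^2$, and
\[
N_0\ge N_1\ge cn^4q^{(m-2)/2}\ge cn^6q^{-(m+6)/2}.
\]
Substituting $q$ gives the claim.

\paragraph{Theorems~\ref{thm:P} and~\ref{thm:S}.} Use (D) and (E) respectively, with $q=\lceil(48pN_1/\lfloor n\rfloor)^{1/m}\rceil$. If $q\le\sqrt n$, Lemma~\ref{lem:gates} gives $N_0\ge cn^5/q^2$. If $q>\sqrt n$, the same inequality follows from $N_0\ge c\eps^{-4}$. Finally, $q\asymp(\eps^3N_1)^{1/m}$ in (D), and $q\asymp(\eps N_1)^{1/m}$ in (E). Both (E) and the one-dimensional instance have pointwise smooth samples, which gives the last sentence of Theorem~\ref{thm:S}.\qed

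\section{Proof of the Upper Bounds}\label{app:upper}

\paragraph{Proof Sketch.} A guess defines a shifted objective. Changing the shift by $k$ changes that objective by $O(k)$, so a descent much larger than $k$ survives the change. A stuck search has tried a cover of all nearby shifts, and step 2 of Algorithm~\ref{alg:main} follows this cover down to a nearly correct one. We prove these two facts, count the searches, and then supply the estimators.

\medskip
For $m=1$ and $m=2$, the inequalities in each theorem reduce to the same separate bounds. We may therefore append a zero output to $g$ and assume $m\ge2$. Each schedule below satisfies
\begin{align}\label{eq:schedule}
J\le\Lambda,\qquad 2\le\rho_j/\rho_{j-1}\le2^m,\qquad \rho_J\le2 .
\end{align}
From~\eqref{eq:params} and $\rho_j\ge2^j\rho_0$ we obtain
\begin{align}\label{eq:k}
\tfrac132^jk_0\le k_j\le2^jk_0,\qquad \frac{k_j}2+3\delta_j=k_{j-1},\qquad 4B\sqrt m\,k_j\le\frac{a\rho_j}{\Lambda^3}.
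\end{align}
The \emph{shift} of $\Search_j(x,z)$ is $s=z-g(x)$. Put $\Phi^s=h+\varphi(g(\cdot)+s)$, so that $|\Phi^s-\Phi^{s'}|\le B\norm{s-s'}$. Call a run \emph{accurate} if every estimate meets its stated error bound.

\subsection{Correctness and the number of searches}

\begin{lemma}[Level zero]\label{lem:leaf}
Consider $\Search_0(x,z)$ with shift $s$ in an accurate run. If it is not stuck, then $\Phi^s(x+e)\le\Phi^s(x)-2a\rho_0$. If it is stuck and $\norm s_\infty\le k_0$, then $\norm{\nabla\Phi_{1/2L}(x)}\le\eps/2$.
\end{lemma}
\begin{proof}
For $\norm e\le\rho_0$, smoothness of $h$ and $g$ gives
\begin{align}\label{eq:model}
\big|M(e)-\Phi^s(x+e)+\Phi^s(x)\big|\le\Big(\frac B2+B+\frac{B^2}2+2B^3\Big)\rho_0^2\le a\rho_0-\rho_0^2 .
\end{align}
We use only the bound $a\rho_0$, which proves the first claim.

If the search is stuck and $\norm s_\infty\le k_0$, then~\eqref{eq:model} and~\eqref{eq:k} give $\Phi(x+e)\ge\Phi(x)-5a\rho_0$ for all $\norm e\le\rho_0$. Let $\bar x$ be as in~\eqref{eq:moreau}, and put $t=\norm{\bar x-x}$. If $t\le\rho_0$, then $2Lt\le a$. Otherwise, use that $\Phi+L\norm{\cdot-x}^2$ is $L$-strongly convex, so its minimum is at most $\Phi(x)-Lt^2/2$. By convexity, $e=\rho_0(\bar x-x)/t$ satisfies $\Phi(x+e)\le\Phi(x)-L\rho_0t/2$. Hence $2Lt\le20a=\eps/2$.
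\end{proof}

In an accurate run $\norm H\le2B$, so minimizing $M$ is a convex problem. It uses no oracle calls.

\begin{lemma}[Descent]\label{lem:descent}
Suppose $\Search_j(x,z)$ has shift $s$ and returns $(x^+,\ell)$. Then $\norm{x^+-x}\le\ell\le2\rho_j$, and $\norm{x'-x}<\rho_j$ whenever step 1 is executed. In an accurate run,
\[
\Phi^s(x^+)\le\Phi^s(x)-(2-j/\Lambda)\,a\ell .
\]
\end{lemma}
\begin{proof}
We use induction on $j$. The distance bounds follow from the triangle inequality and the stopping rule, which also gives $\ell\le\rho_j+\dots+\rho_0\le2\rho_j$.

For $j=0$, the descent claim is Lemma~\ref{lem:leaf}. For $j\ge1$, the shift $s'$ of a child satisfies $\norm{s'-s-c}\le\delta_j$, so $\norm{s'-s}\le\sqrt m\,k_j$. If the child is accepted, replacing $s'$ by $s$ in its descent inequality loses at most
\[
2B\sqrt m\,k_j\le4B\sqrt m\,k_{j-1}\le a\rho_{j-1}/\Lambda^3\le a\ell'/\Lambda .
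\]
Sum over the accepted children.
\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
In an accurate run, Algorithm~\ref{alg:main} outputs a point with $\norm{\nabla\Phi_{1/2L}(\hat x)}\le\eps/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:descent} and~\eqref{eq:k}, a level-$J$ search that is not stuck lowers $\Phi$ by at least $a\rho_J-2Bk_J\ge a\rho_J/2$. The initial gap is at most $L$, so step 1 selects a stuck search. Its shift satisfies $\norm s_\infty\le k_J$.

Suppose the selected search at level $j\ge1$ has $\norm s_\infty\le k_j$. It has one stuck child for each $c\in\{\pm k_j/2\}^m$. Some $c$ satisfies $\norm{s+c}_\infty\le k_j/2$, and that child has $\norm{s'}_\infty\le k_j/2+\delta_j$. Step 2 measures every shift within $\delta_j$. The selected child therefore has $\norm{s'}_\infty\le k_j/2+3\delta_j=k_{j-1}$. At level $0$, apply Lemma~\ref{lem:leaf}.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
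In every run, accurate or not, the number of level-$j$ searches is
\[
n_j=O\big(\Lambda\,2^{m(J-j)}/(\eps\rho_J)\big).
\]
\end{lemma}
\begin{proof}
Let $S_j$ be the total length returned by level-$j$ searches, divided by $\rho_j$. A search has at most $2^m$ stuck children. Each other child is accepted and has length at least $\rho_{j-1}$. A rejected child is stuck and has length below $\rho_{j-1}/\Lambda^2$. Since $\rho_j\le2^m\rho_{j-1}$,
\[
n_{j-1}\le2^m(n_j+S_j),\qquad S_{j-1}\le2^m(S_j+n_j/\Lambda^2).
\]
It follows that $n_{j-1}+\Lambda S_{j-1}\le2^m(1+1/\Lambda)(n_j+\Lambda S_j)$. Now use $J\le\Lambda$, $S_J\le2n_J$ and $n_J=O(1/(\eps\rho_J))$.
\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:U}, \ref{thm:P} and~\ref{thm:S}}

\paragraph{Estimation.} We use the standard confidence boost~\cite{ny}. Take $O(\log(1/\pi))$ independent copies of an estimator with expected error at most $\delta/12$. With probability $1-\pi$, more than half have error at most $\delta/3$. Any copy within $2\delta/3$ of more than half of the copies then has error at most $\delta$.

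Thus the mean of a random vector with second moment $V$ can be estimated within $\delta$ from $O((1+V/\delta^2)\log(1/\pi))$ samples. The same holds for matrices with $m$ rows, whose Frobenius and spectral norms differ by a factor of at most $\sqrt m$.

By Lemma~\ref{lem:count}, there are $\mathrm{poly}(1/\eps)$ estimates. A choice $\pi=\mathrm{poly}(\eps)$ therefore makes the run accurate except with probability $\eps^2/(8B^4)$. Since $\Phi$ is $2B^2$-Lipschitz, Lemma~\ref{lem:correct} and~\eqref{eq:moreau} give $\E\norm{\nabla\Phi_{1/2L}(\hat x)}^2\le\eps^2/4+\eps^2/2$.

It remains to count calls. Put $q=2^J$, and note that $k_j$ and $\delta_j$ are $\tilde\Theta(2^j\eps^2)$. The direct value estimates in Algorithm~\ref{alg:main} cost
\begin{align}\label{eq:direct}
\tilde O\big(\eps^{-5}q^{-2}\rho_J^{-1}+\eps^{-4}\big)
\end{align}
value calls. Level-$j$ searches request $n_{j-1}$ increments in total, each over a distance of at most $\rho_j$.

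\paragraph{Theorem~\ref{thm:U}.} Let $q$ be the largest power of two that is at most
\[
\min\big\{(\eps^4N_1)^{2/(m-2)},\ \eps^{-2/(m+2)}\big\},
\]
where the first entry is omitted if $m=2$. Set $\rho_j=2^{j(m+2)/2}\rho_0$, which satisfies~\eqref{eq:schedule}.

Estimate each $H$ directly, with $\tilde O(\eps^{-2})$ Jacobian calls. For increments use
\[
\nabla g\big(x+U(x'-x);\xi\big)(x'-x),\qquad U\sim\mathrm{Uniform}[0,1].
\]
This vector has mean $g(x')-g(x)$ and second moment at most $L^2\rho_j^2$. An increment thus costs $\tilde O(\rho_j^2/\delta_j^2)=\tilde O(2^{mj}\eps^{-2})$ Jacobian calls. By Lemma~\ref{lem:count}, the total number of Jacobian calls is
\[
\tilde O(q^m\eps^{-3}/\rho_J)=\tilde O\big(\eps^{-4}q^{(m-2)/2}\big)=\tilde O(N_1).
\]
By~\eqref{eq:direct}, there are $\tilde O(\eps^{-6}q^{-(m+6)/2}+\eps^{-4})$ value calls. If the first entry of the minimum is the smaller one, this is $\tilde O(N_0)$ by hypothesis. Otherwise $\eps^{-6}q^{-(m+6)/2}\asymp\eps^{-4}q^{(m-2)/2}\le N_1$, with the same conclusion. Every round has one call.

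\paragraph{Theorem~\ref{thm:P}.} Put $q_0=(\eps^3N_1)^{1/m}$. Let $q$ be the smallest power of two that is at least $\min\{\eps q_0,1\}/\rho_0$. Then $q\le2/\rho_0$, $q=O(q_0)$ and $q^m\ge1/\rho_0$. Set
\begin{align}\label{eq:two}
\rho_j=\max\{2^j\rho_0,\ 2^{-m(J-j)}\}.
\end{align}
This agrees with $\rho_0$ at $j=0$, satisfies~\eqref{eq:schedule}, and has $\rho_J\ge1$. Call level $j$ \emph{low} if $\rho_j=2^j\rho_0$, and \emph{high} otherwise.

Estimate each $H$ directly. This takes $\tilde O(n_0\eps^{-2})=\tilde O(\eps^{-3}q^m)=\tilde O(N_1)$ Jacobian calls. For increments use $g(x';\xi)-g(x;\xi)$. Integrating the sample Jacobian along the segment shows that its second moment is at most $L^2\rho_j^2$.

At a low level, an increment costs $\tilde O(\eps^{-2})$ value calls, for a total of $\tilde O(N_1)$. At a high level, the total is
\begin{align}\label{eq:high}
\tilde O\Big(\frac{2^{m(J-j)}}{\eps}\cdot\frac{2^{-2m(J-j)}}{4^j\eps^4}\Big)=\tilde O\big(\eps^{-5}q^{-2}\,2^{-(m-2)(J-j)}\big).
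\end{align}
Both~\eqref{eq:direct} and~\eqref{eq:high} are $\tilde O(\eps^{-5}q_0^{-2}+\eps^{-4})=\tilde O(N_0)$.

\paragraph{Theorem~\ref{thm:S}.} Put $q_0=(\eps N_1)^{1/m}$, choose $q$ from $q_0$ as before, and use~\eqref{eq:two}. Now $q^m\ge\rho_0^{-2}$, which implies $\rho_j^2\le2^{mj}\rho_0^2$ at every level. Let $\gamma=k_0/(72\Lambda^2\rho_0)=\tilde\Theta(\eps)$.

Give every search an estimate $H$ of the Jacobian at its input point. At level $J$, estimate it directly within $\gamma$, for a total of $\tilde O(\eps^{-3})$ calls. For a child at $x'$, add to the parent's $H$ an estimate of $\E[\nabla g(x';\xi)-\nabla g(x;\xi)]$ with error at most $\gamma$. By Assumption~\ref{ass:smooth}, this costs $\tilde O(\rho_j^2/\eps^2)=\tilde O(2^{mj})$ calls. Each $H$ then has error at most $2\Lambda\gamma\le\rho_0$, as level $0$ requires.

At high levels, estimate increments as in Theorem~\ref{thm:P}. At low levels, use $H(x'-x)$ plus an estimate, within $\delta_j/2$, of
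\[
\E\big[g(x';\xi)-g(x;\xi)-\nabla g(x;\xi)(x'-x)\big].
\]
The linear part has error at most $2\Lambda\gamma\rho_j=2^jk_0/(36\Lambda)\le\delta_j/2$. The remainder has second moment at most $L^2\rho_j^4$, so it costs $\tilde O(4^j)\le\tilde O(2^{mj})$ calls.

By Lemma~\ref{lem:count}, the Jacobian estimates and the low-level increments take $\tilde O(q^m/\eps)=\tilde O(N_1)$ calls in total. The remaining calls are the value calls in~\eqref{eq:direct} and~\eqref{eq:high}, and these number $\tilde O(N_0)$.\qed

\subsection{Proof of Corollary~\ref{cor:affine}}\label{app:affine}

The outer function~\eqref{eq:outer} is affine in $y\in\R^m$, so the lower bounds carry over.

For the upper bound, run the algorithm of Theorem~\ref{thm:P} with $(f_1,\dots,f_m)\circ g$ in place of $g$, with $h+f_0\circ g$ in place of $h$, and with $\varphi(z)=\max_{y\in\cY}\{\ip yz-r(y)\}$. All relevant constants are at most $B=3L^3$. The gradient of $f_0\circ g$ is estimated within $\rho_0$ together with $H$. The slack in~\eqref{eq:model} absorbs this error.

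It remains to supply estimators with the same costs. Let $\bar g$ and $\bar{\mathbf f}$ be averages of $N$ independent sample functions each, and put $Z=\bar{\mathbf f}\circ\bar g-\mathbf f\circ g$. At a fixed point, conditioning on $\bar g$ gives $\E\norm Z\le(L+L^2)/\sqrt N$. Moreover,
\[
\nabla Z=\big[\nabla\bar{\mathbf f}(\bar g)-\nabla\mathbf f(\bar g)\big]\nabla\bar g+\big[\nabla\mathbf f(\bar g)-\nabla\mathbf f(g)\big]\nabla\bar g+\nabla\mathbf f(g)\big[\nabla\bar g-\nabla g\big].
\]
The third term is an average of independent centered matrices with $m+1$ rows and bounded second moment. Conditionally on $\bar g$, so is the bracket in the first term. The second term has norm at most $L\norm{\bar g-g}\norm{\nabla\bar g}$. By Cauchy--Schwarz, $\E\norm{\nabla Z}=O(N^{-1/2})$, whatever the inner dimension.

Integrating along a segment gives $\E\norm{Z(x')-Z(x)}=O(\norm{x'-x}/\sqrt N)$. The increment of $\bar{\mathbf f}\circ\bar g$ requires only rounds of two value calls. After the confidence boost, values, Jacobians and increments have the costs used in the proof of Theorem~\ref{thm:P}.\qed

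\begin{thebibliography}{99}\small\itemsep0pt

\bibitem{arjevani2} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, A.~Sekhari and K.~Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. \emph{COLT}, 2020.

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

\bibitem{xarmed} S.~Bubeck, R.~Munos, G.~Stoltz and C.~Szepesv\'ari. $\mathcal X$-armed bandits. \emph{JMLR}, 2011.

\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.

\bibitem{cgt} C.~Cartis, N.~Gould and Ph.~Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. \emph{SIAM Journal on Optimization}, 2011.

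\bibitem{chen} T.~Chen, Y.~Sun and W.~Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. \emph{IEEE Transactions on Signal Processing}, 2021.

\bibitem{collins} L.~Collins, A.~Mokhtari and S.~Shakkottai. Task-robust model-agnostic meta-learning. \emph{NeurIPS}, 2020.

\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 2019.

\bibitem{deng} Y.~Deng, F.~Qiao and M.~Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505, 2024.

\bibitem{dp} D.~Drusvyatskiy and C.~Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Mathematical Programming}, 2019.

\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin and T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.

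\bibitem{gao} H.~Gao, X.~Wang, L.~Luo and X.~Shi. On the convergence of stochastic compositional gradient descent ascent method. \emph{IJCAI}, 2021.

\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{songxu} J.~Song and Z.~Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex--concave minimax optimization. arXiv:2610.01662, 2026.

\bibitem{trandinh} Q.~Tran-Dinh, N.~Pham and L.~Nguyen. Stochastic Gauss--Newton algorithms for nonconvex compositional optimization. \emph{ICML}, 2020.

\bibitem{wang} M.~Wang, E.~Fang and H.~Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. \emph{Mathematical Programming}, 2017.

\bibitem{wgy} Q.~Wu, Z.~Gu and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

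\bibitem{wugrimmer} Y.~Wu and B.~Grimmer. Some unified theory for variance reduced prox-linear methods. arXiv:2412.15008, 2024.

\bibitem{zhangxiao} J.~Zhang and L.~Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357, 2020.

\bibitem{cscpg} M.~Zhang, J.~Wu and S.~Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.

\bibitem{sapd} X.~Zhang, N.~S.~Aybat and M.~G\"urb\"uzbalaban. SAPD+: an accelerated stochastic method for nonconvex-concave minimax problems. \emph{NeurIPS}, 2022.

\bibitem{zhanglan} Z.~Zhang and G.~Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

\bibitem{snvrg} D.~Zhou, P.~Xu and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.

\end{thebibliography}
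\end{document}
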